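# Graded Contamination in Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contaminated online convex optimization counts the rounds whose losses are not strongly convex, or not exp-concave. We ask how the regret depends on how far the losses are from these classes. Suppose that the convex loss of round $t$ is within uniform distance $\varepsilon_t$ of the class. For both classes and every profile $(\varepsilon_1,\dots,\varepsilon_T)$, presented in adversarial order, we determine the minimax regret up to absolute constants. The two classes obey different formulas, and one algorithm attains both without knowing the profile or the curvature parameters in advance. For exp-concave losses in dimension $d$, a budget $\sum_t\varepsilon_t^p\le C$ adds $\Theta(\sqrt{Cd^p})$ to the regret for fixed $p<1$, and adds $\Theta(\sqrt{Cd\log(eT/(Cd))})$ for $p=1$. The factor $\sqrt{d\log T}$ in the guarantees of universal algorithms is therefore unavoidable when contamination is measured by its total size, even for a learner that sees every loss function in full.

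## 1 Introduction

In online convex optimization (OCO), a learner repeatedly picks a point of a convex set in $\mathbb R^d$ and then pays a convex loss. Over $T$ rounds, the achievable regret is $O(\sqrt T)$ in general (Zinkevich, 2003). It improves to $O(\log T)$ for strongly convex losses and to $O(d\log T)$ for exp-concave losses (Hazan et al., 2007).

Kamijima and Ito (2024) studied *$k$-contaminated* sequences, in which $k$ losses are merely convex. They showed that the price is $\Theta(\sqrt k)$ if the class of each loss is revealed after its round. For universal algorithms, which use only gradients, they bounded the price by $O(\sqrt{k\log T})$ in the strongly convex case and by $O(\sqrt{kd\log T})$ in the exp-concave case.

The count $k$ is unstable. If each loss is replaced by a piecewise-linear approximation, however accurate, then $k=T$ and all these bounds are at least $\sqrt T$. The same happens to bounds based on per-round curvature parameters, since those parameters become zero. This paper determines what contamination costs when its size is taken into account.

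**Table 1.** The term added to the uncontaminated minimax regret, up to constant factors. The diameter, gradient bound and curvature parameter equal 1. Each entry is both an upper and a lower bound, in the range given in Corollary 4.3. In the second row the constants depend on $p$.

| Contamination | Strongly convex | Exp-concave | Source |
|---|---|---|---|
| $k$ arbitrary convex losses | $\sqrt k$ | $\sqrt k$ | Kamijima and Ito (2024) |
| $\sum_t\varepsilon_t^p\le C$, $0<p<1$ | $\sqrt C$ | $\sqrt{Cd^p}$ | This work |
| $\sum_t\varepsilon_t\le C$ | $\sqrt{C\log\frac{eT}C}$ | $\sqrt{Cd\log\frac{eT}{Cd}}$ | This work |
| $\max_t\varepsilon_t\le\bar\varepsilon$ | $\sqrt{\bar\varepsilon T}$ | $\sqrt{d\bar\varepsilon T\log\frac e{d\bar\varepsilon}}$ | This work |
| Any profile | $\Lambda(v)$, see (2) | $\Gamma(v)$, see (3) | This work |

### 1.1 Our Contribution

We measure the contamination of a loss by its uniform distance from the desired class. Our results are as follows.

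(i) For every profile of distances, we prove regret lower bounds that hold for randomized algorithms with full information (Theorem 4.2).

(ii) We show that the universal algorithms MetaGrad and Maler are minimax optimal, over a wide range of parameters, when the sum of the distances is bounded (Corollary 5.3).

(iii) We give one deterministic algorithm that matches the lower bounds for all profiles and both classes, up to absolute constants (Theorem 6.4).

The two classes behave differently for a geometric reason. An error $\varepsilon$ can flatten a strongly convex loss only on a ball of radius about $\sqrt\varepsilon$, so each round is most harmful at one spatial scale. An exp-concave loss with a smaller slope can be flattened on a proportionally wider slab. The adversary may therefore use such a round at any coarser scale, and it gains by spreading the rounds over many scales.

Our algorithm is a Newton-type method with a simple rule. In each round it uses the largest curvature that is valid up to an additive error equal to the stability cost of that round. The analysis sorts the rounds by this cost and cuts the sorted list into blocks, which play the role of the scales in the lower bound.

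## 2 Related Work

The closest work is that of Kamijima and Ito (2024). Besides the count $k$, they use the total shortfall of the per-round curvature parameters below a reference level, as does Asgari (2026). Bartlett et al. (2007) adapt to revealed strong convexity parameters. Charikar et al. (2026) adapt to the strong convexity of the cumulative loss, allow nonconvex losses, and prove matching lower bounds for prescribed curvature sequences. All these measures require exact curvature, so they give no improvement on $\sqrt T$ for piecewise-linear losses.

Curvature conditions with an additive error appear in offline optimization with inexact oracles (Devolder et al., 2013) and in statistical learning (van Erven et al., 2015). The total size of a perturbation is the usual measure in corrupted bandit and expert problems (Lykouris et al., 2018; Ito, 2021). Cheng et al. (2026) study globally bounded perturbations of convex losses under bandit feedback. We know of no earlier minimax characterization for losses that are uniformly close to strongly convex or exp-concave functions.

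Several of our tools have precedents. Matching the cost of regularization to the cost of stability is due to Bartlett et al. (2007), and a similar balance drives AdaHedge (de Rooij et al., 2014). Our update has the form of Algorithm 1 of Kamijima and Ito, which combines gradient descent with the Online Newton Step of Hazan et al. (2007). He et al. (2022) weight rank-one updates according to their elliptical norm. Our lower bound builds on quadratics with moving centers (Abernethy et al., 2008; Charikar et al., 2026) and on geometrically scaled phases (Hazan and Kale, 2014).

## 3 Problem Setting

### 3.1 OCO Framework and Assumptions

Let $\mathcal X\subset\mathbb R^d$ be compact and convex. In round $t\in[T]$, the learner chooses $x_t\in\mathcal X$ and then observes a convex function $f_t:\mathcal X\to\mathbb R$. The regret is
$$R_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u).$$

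**Assumption 3.1.** The diameter of $\mathcal X$ is at most $D$, and each $f_t$ is $G$-Lipschitz.

We write $g_t$ for a subgradient of $f_t$ at $x_t$ with $\|g_t\|\le G$. We consider two classes, each with a scale $\kappa$:

- $\mathcal F_{\rm sc}$ consists of the functions $\phi$ with $\phi-\frac\lambda2\|\cdot\|^2$ convex. Here $0<\lambda\le G/D$ and $\kappa=G^2/\lambda$.
- $\mathcal F_{\rm ec}$ consists of the functions $\phi$ with $e^{-\alpha\phi}$ concave. Here $0<\alpha\le1/(GD)$ and $\kappa=d/\alpha$.

Larger values of $\lambda$ or $\alpha$ may be truncated to these ranges in the upper bounds, as is usual for the Online Newton Step. We claim tightness only within the ranges. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

### 3.2 Graded Contamination

For a class $\mathcal F$, let $\operatorname{dist}(f,\mathcal F)=\inf_{\phi\in\mathcal F}\sup_{x\in\mathcal X}|f(x)-\phi(x)|$.

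**Definition 3.2.** Let $\varepsilon\in[0,\infty]^T$. A sequence of convex losses satisfying Assumption 3.1 is *$\varepsilon$-contaminated $\mathcal F$* if there is a permutation $\pi$ of $[T]$ such that $\operatorname{dist}(f_t,\mathcal F)\le\varepsilon_{\pi(t)}$ for all $t$. We call $\varepsilon$ the *profile*.

Both classes are closed under uniform limits. Hence a profile with $k$ infinite entries and $T-k$ zeros describes exactly the $k$-contaminated sequences.

**Example 3.3 (Piecewise-linear models).** Let $\phi_t\in\mathcal F$ have an $H$-Lipschitz gradient of norm at most $G$. Let $f_t$ be the maximum of its tangent planes at the points of a $\rho$-net of $\mathcal X$. Then $\operatorname{dist}(f_t,\mathcal F)\le H\rho^2/2$. However, a nonconstant $f_t$ of this form is neither strongly convex nor exp-concave for any positive parameter.

**Example 3.4 (Penalties with a tolerance).** Let $f_t(x)=\ell_t(x)+\frac\lambda2\max\{\|x-c_t\|^2-\rho_t^2,0\}$ with $\ell_t$ convex. Deviations from the reference point $c_t$ are free up to radius $\rho_t$, and $\operatorname{dist}(f_t,\mathcal F_{\rm sc})\le\lambda\rho_t^2/2$.

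Our bounds are expressed through
$$L_\kappa=\kappa\log\Big(1+\frac{GD\sqrt T}\kappa\Big),\qquad v_t=\min\Big\{1,\frac{\sqrt{\kappa\varepsilon_t}}{GD}\Big\},\tag1$$
and two functionals of the vector $v$:
$$\Lambda(v)=\int_0^1\sqrt{|\{t:v_t>r\}|}\,dr,\tag2$$
$$\Gamma(v)=\max_{I_0,I_1,\dots}\ \sum_{j\ge0}\Big(\sum_{t\in I_j}\min\{v_t^2,4^{-j}\}\Big)^{1/2}.\tag3$$
The maximum is over disjoint, possibly empty, sets of indices. It is attained with $I_j=\emptyset$ for $j\ge T$. We will show that the minimax regret has order $L_\kappa+GD\Lambda(v)$ for $\mathcal F_{\rm sc}$ and order $L_\kappa+GD\Gamma(v)$ for $\mathcal F_{\rm ec}$.

The next proposition evaluates the two functionals. It is proved in Appendix A.1.

**Proposition 3.5.** Let $v\in[0,1]^T$, and let $\Phi$ be either $\Lambda$ or $\Gamma$.

(a) With $Q_j=\{t:2^{-j-1}<v_t\le2^{-j}\}$, we have
$$\Lambda(v)\le\sum_{j\ge0}2^{-j}\sqrt{|Q_j|}\le\min\{4\Lambda(v),2\Gamma(v)\}.$$

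(b) If $v$ has $k$ ones and $T-k$ zeros, then $\sqrt k\le\Phi(v)\le2\sqrt k$.

(c) Let $0<p\le1$, $1\le K\le T$ and $M=\min\{1/(1-p),\log(eT/K)\}$, with $1/0=\infty$. Then
$$\log(eT)+\sup\Big\{\Phi(v):\sum_tv_t^{2p}\le K\Big\}=\Theta\big(\log(eT)+\sqrt{KM}\big).$$

(d) If every $v_t$ equals $r>0$, then $\Lambda(v)=r\sqrt T$ and $1+\Gamma(v)=\Theta\big(1+r\sqrt{T\log(e/r)}\big)$.

**Normalization.** Replacing $f_t(x)$ by $f_t(Dx)/(GD)$ divides $R_T$, $\kappa$, $L_\kappa$ and $\varepsilon_t$ by $GD$ and leaves $v$ unchanged. In all lemmas, proofs and algorithms we therefore take $G=D=1$. Then $\alpha,\lambda\le1$, $\kappa\ge1$, and $L_\kappa\ge\log(1+\sqrt T)$.

All our upper bounds rely on the following fact, proved in Appendix A.2. Although uniform closeness does not control second derivatives, convexity preserves the curvature inequalities up to an additive error.

**Lemma 3.6.** Let $f$ be convex and 1-Lipschitz, and let $g$ be a subgradient at $x$ with $\|g\|\le1$. Put $B(u)=f(u)-f(x)-\langle g,u-x\rangle$. For all $u\in\mathcal X$,
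$$B(u)\ge\frac\lambda4\|u-x\|^2-4\operatorname{dist}(f,\mathcal F_{\rm sc}),\qquad B(u)\ge\frac\alpha8\langle g,u-x\rangle^2-4\operatorname{dist}(f,\mathcal F_{\rm ec}).$$

## 4 Regret Lower Bounds

In this section, $\mathcal X$ is the Euclidean ball of diameter $D$ centered at the origin.

### 4.1 A Multiscale Instance

We first define a map that flattens a nonnegative function near its zeros. For $0<\eta<\infty$ and $s\ge0$, let
$$\psi_\eta(s)=\int_0^s\min\{1,\max\{r/\eta-1,0\}\}\,dr,$$
and let $\psi_0(s)=s$ and $\psi_\infty(s)=0$. Each $\psi_\eta$ is convex, nondecreasing, 1-Lipschitz and continuously differentiable. It vanishes for $s\le\eta$ and satisfies $0\le s-\psi_\eta(s)\le3\eta/2$.

Let $n=1$ for $\mathcal F_{\rm sc}$ and $n=\min\{d,T\}$ for $\mathcal F_{\rm ec}$. Since the order of the profile is free, we index each loss by its entry in the profile.

A *schedule* consists of disjoint sets $I_{j,i}\subset[T]$, for phases $0\le j<J$ and coordinates $i\in[n]$, together with slopes $a_t\in[0,1/8]$. The losses are presented phase by phase. Indices outside all the sets form a final phase $J$ and have $a_t=0$.

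Let $\xi_t$ be independent uniform signs. Set $c_0=0$ and
$$\delta_j=\frac{2^{-j}}{64\sqrt n},\qquad Z_{j,i}=\sum_{t\in I_{j,i}}a_t\xi_t,\qquad c_{j+1}=c_j-\delta_j\sum_{i=1}^n\operatorname{sgn}(Z_{j,i})\,e_i,$$
where $e_i$ is the $i$th basis vector and $\operatorname{sgn}(0)=0$. For $t\in I_{j,i}$, let $y_t(x)=a_t\langle e_i,x-c_j\rangle$. In the final phase, let $y_t=0$. An index $t$ of phase $j$ receives the loss
$$f_t=\xi_ty_t+\psi_{\varepsilon_t}(q_t),\qquad q_t(x)=\begin{cases}\frac\lambda2\|x-c_j\|^2&\text{for }\mathcal F_{\rm sc},\\ \alpha y_t(x)^2&\text{for }\mathcal F_{\rm ec}.\end{cases}$$

**Lemma 4.1.** These losses form an $\varepsilon$-contaminated sequence, and every algorithm satisfies
$$\mathbb E[R_T]\ge\sum_{j<J}\sum_{i=1}^n\Bigg[\frac{2^{-j}}{128\sqrt n}\Big(\sum_{t\in I_{j,i}}a_t^2\Big)^{1/2}-\sum_{t\in I_{j,i}}\psi_{\varepsilon_t}(\bar q_t)\Bigg].\tag4$$
Here $\bar q_t=\lambda4^{-j}/2048$ for $\mathcal F_{\rm sc}$, and $\bar q_t=\alpha a_t^24^{-j}/(1024n)$ for $\mathcal F_{\rm ec}$.

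*Proof.* We have $\|c_j\|\le1/32$, so $\|x-c_j\|\le17/32$ and $|y_t|\le1/8$ on $\mathcal X$. Each $f_t$ is convex. Its gradient norm is at most $1/8+17/32$ in the first case and at most $5/32$ in the second.

The function $\xi_ty_t+q_t$ belongs to the class. For $\mathcal F_{\rm sc}$ this is immediate. For $\mathcal F_{\rm ec}$, the function $y\mapsto\xi_ty+\alpha y^2$ is $\alpha$-exp-concave on $|y|\le1/8$, because $2\alpha\ge\alpha(\xi_t+2\alpha y)^2$ there. If $\varepsilon_t<\infty$, then $f_t$ is within $3\varepsilon_t/4$ of $\xi_ty_t+q_t-3\varepsilon_t/4$. This proves the first claim.

The sign $\xi_t$ is independent of $c_j$ and of the point played against $f_t$. Since $\psi_{\varepsilon_t}\ge0$, the learner's expected loss is nonnegative in every round.

Take the comparator $u=c_J$. Each coordinate of $u-c_j$ is at most $2\delta_j$ in absolute value. Hence $q_t(u)\le\bar q_t$ in phases $j<J$, while $f_t(u)=0$ in phase $J$. The variables $Z_{j,i}$ are independent and have mean zero, so
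$$\mathbb E\sum_{t\in I_{j,i}}\xi_ty_t(u)=-\sum_{l=j}^{J-1}\delta_l\,\mathbb E[Z_{j,i}\operatorname{sgn}(Z_{l,i})]=-\delta_j\,\mathbb E|Z_{j,i}|.$$
Khintchine's inequality gives $\mathbb E|Z_{j,i}|\ge\frac12(\sum_{t\in I_{j,i}}a_t^2)^{1/2}$, and (4) follows. ∎

### 4.2 Lower Bounds for Every Profile

**Theorem 4.2.** For every $d$, $T$, profile $\varepsilon$ and possibly randomized algorithm, there is a fixed $\varepsilon$-contaminated sequence of continuously differentiable losses such that
$$\mathbb E[R_T]=\Omega\big(L_\kappa+GD\Lambda(v)\big)\quad\text{for }\mathcal F_{\rm sc},\qquad\mathbb E[R_T]=\Omega\big(L_\kappa+GD\Gamma(v)\big)\quad\text{for }\mathcal F_{\rm ec}.$$
This holds even if the algorithm knows $\varepsilon$ and observes each loss in full.

*Proof.* The instance of Lemma 4.1 does not depend on the learner's actions, so it suffices to bound (4) for suitable schedules.

First consider $\mathcal F_{\rm ec}$ with $T<d$. Use one phase with one index per coordinate and $a_t=1/8$. Then (4) is at least $\sqrt T/2048$. This proves the claim, since $L_\kappa\le\sqrt T$ and $\Gamma(v)\le2\sqrt T$. From now on, we assume $n=d\le T$ in the exp-concave case.

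*The term $L_\kappa$.* Let $m=\lfloor\min\{\kappa^2,T\}/n\rfloor\ge1$ and $z=\sqrt{nm}$. Then
$$\min\{\kappa,\sqrt T\}/\sqrt2\le z\le\min\{\kappa,\sqrt T\}.$$
Take $|I_{j,i}|=4^jm$ and $a_t=1/8$, and let $J\ge1$ be the largest integer with $z^2(4^J-1)/3\le T$. Since $\psi_\eta(s)\le s$, each phase contributes at least
$$\frac z{1024}-\frac{z^2}{2048\kappa}\ge\frac z{2048}$$
to (4). By maximality, $2J\ge J+1>\log_4(1+3T/z^2)$. Thus $\mathbb E[R_T]=\Omega(L_\kappa)$ for both classes.

*The term $\Lambda$.* For $\mathcal F_{\rm sc}$, take $I_{j,1}=Q_j$ from Proposition 3.5(a), with $a_t=1/8$. For $t\in Q_j$ we have $\bar q_t\le\lambda v_t^2\le\varepsilon_t$, so the negative terms in (4) vanish. Hence
$$\mathbb E[R_T]\ge\frac1{1024}\sum_j2^{-j}\sqrt{|Q_j|}\ge\frac{\Lambda(v)}{1024}.$$

*The term $\Gamma$.* For $\mathcal F_{\rm ec}$, let $(I_j)$ attain the maximum in (3). For $t\in I_j$, put $\omega_t=\min\{v_t,2^{-j}\}$ and $a_t=2^j\omega_t/8$. Then $\bar q_t\le v_t^2/\kappa\le\varepsilon_t$, so the negative terms vanish again.

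Distribute the indices of $I_j$ among the $d$ coordinates one at a time, always choosing a coordinate whose current sum of $\omega_t^2$ is smallest. The final sums differ by at most $4^{-j}$. Therefore, for every $i$,
$$\Big(\sum_{t\in I_{j,i}}\omega_t^2\Big)^{1/2}\ge\Big(\frac1d\sum_{t\in I_j}\omega_t^2\Big)^{1/2}-2^{-j}.$$
Summing gives $\mathbb E[R_T]\ge(\Gamma(v)-2\sqrt d)/1024$. Moreover, $L_\kappa=\Omega(\sqrt d)$ because $\kappa\ge d$ and $T\ge d$.

For each class, the better of its two schedules proves the theorem. ∎

Combining this theorem with Proposition 3.5(c) and (d) gives explicit rates.

**Corollary 4.3.** Let $\varepsilon_t=\operatorname{dist}(f_t,\mathcal F)$.

(a) Let $0<p\le1$, and suppose that $K=C(\kappa/(GD)^2)^p$ lies in $[1,T]$. For either class, the worst-case expected regret of every algorithm over sequences with $\sum_t\varepsilon_t^p\le C$ is
$$\Omega\Bigg(L_\kappa+GD\sqrt{K\min\Big\{\frac1{1-p},\log\frac{eT}K\Big\}}\Bigg).$$

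(b) Let $0<\bar\varepsilon\le(GD)^2/\kappa$. Over sequences with $\max_t\varepsilon_t\le\bar\varepsilon$, it is
$$\Omega\big(L_\kappa+\sqrt{\kappa\bar\varepsilon T}\big)\quad\text{for }\mathcal F_{\rm sc},\qquad\Omega\Bigg(L_\kappa+\sqrt{\kappa\bar\varepsilon T\log\frac{e(GD)^2}{\kappa\bar\varepsilon}}\Bigg)\quad\text{for }\mathcal F_{\rm ec}.$$

## 5 Regret Upper Bounds by Universal Algorithms

This section treats algorithms that observe only $g_t$. Let $T\ge2$, and write
$$\tilde R^u=\sum_t\langle g_t,x_t-u\rangle,\qquad V^u=\sum_t\langle g_t,x_t-u\rangle^2,\qquad W^u=G^2\sum_t\|x_t-u\|^2.$$

**Theorem 5.1** (van Erven and Koolen, 2016; Wang et al., 2020; see Kamijima and Ito, 2024, Theorems 5.1 and 5.2). For every $u\in\mathcal X$, MetaGrad and Maler satisfy $\tilde R^u=O(\sqrt{V^ud\log T}+GDd\log T)$. Maler also satisfies $\tilde R^u=O(\sqrt{W^u\log T}+GD\log T)$.

With Lemma 3.6, the self-bounding argument of Kamijima and Ito carries over to our setting.

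**Theorem 5.2.** Suppose that $\sum_t\operatorname{dist}(f_t,\mathcal F)\le C$. Then
$$R_T=O\big(\kappa\log T+\sqrt{\kappa C\log T}\big)$$
holds for Maler with either class, and for MetaGrad with $\mathcal F_{\rm ec}$.

*Proof.* Let $u$ be a best fixed point. We may assume $R_T\ge0$. For $\mathcal F_{\rm ec}$, Lemma 3.6 gives $0\le R_T\le\tilde R^u-\alpha V^u/8+4C$, so $dV^u\le8\kappa(\tilde R^u+4C)$. For $\mathcal F_{\rm sc}$, it gives $W^u\le4\kappa(\tilde R^u+4C)$ in the same way. In both cases Theorem 5.1 yields
$$\tilde R^u=O\Big(\sqrt{\kappa\tilde R^u\log T}+\sqrt{\kappa C\log T}+\kappa\log T\Big).$$
Solving for $\tilde R^u$ and using $R_T\le\tilde R^u$ completes the proof. ∎

Comparison with Corollary 4.3(a) at $p=1$ shows that this bound is tight.

**Corollary 5.3.** Fix $c>0$. Suppose that $\kappa\le GD\,T^{1/2-c}$ and $1\le\kappa C/(GD)^2\le T^{1-c}$. Then the bound of Theorem 5.2 is minimax optimal on the ball, up to a factor depending only on $c$, even among randomized algorithms with full information.

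**Remark 5.4.** For the count $k$, revealing the losses improves the guarantee $\sqrt{kd\log T}$ to $\sqrt k$. For the total distance $C$, Corollary 5.3 shows that it improves the guarantee by at most a constant factor.

## 6 Regret Upper Bounds Given Additional Information

We now match Theorem 4.2 for every profile. Write $B_t(u)=f_t(u)-f_t(x_t)-\langle g_t,u-x_t\rangle\ge0$ and $\|x\|_A^2=x^\top Ax$.

> **Algorithm 1** (in the normalization $G=D=1$)
>
> Choose $x_1\in\mathcal X$ and let $A_0=\mathrm{Id}$. For $t=1,2,\dots$:
>
> 1. Play $x_t$, observe $f_t$, and set $b_t=g_t^\top A_{t-1}^{-1}g_t$.
> 2. Let $\mu_t$ and $\gamma_t$ be the largest numbers in $[0,1]$ such that, for all $u\in\mathcal X$,
> $$B_t(u)\ge\mu_t\|u-x_t\|^2-b_t,\qquad B_t(u)\ge\gamma_t\langle g_t,u-x_t\rangle^2-b_t.\tag5$$
> 3. Set $A_t=A_{t-1}+\mu_t\mathrm{Id}+\gamma_tg_tg_t^\top$.
> 4. Set $x_{t+1}=\arg\min_{x\in\mathcal X}\|x-(x_t-A_t^{-1}g_t)\|_{A_t}$.

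The algorithm uses none of $T$, $\lambda$, $\alpha$ or $\varepsilon$. For the analysis, fix $\lambda$, $\alpha$ and any partition $[T]=U_{\rm sc}\cup U_{\rm ec}$. Let $\kappa_{\rm sc}$ and $\kappa_{\rm ec}$ be the scales of the two classes. For each $t$, let $\varepsilon_t$ bound the distance from $f_t$ to the class assigned to round $t$. Define $v_t$ by (1) with the scale of that class, and let $v_{\rm sc}$ and $v_{\rm ec}$ be the two resulting subvectors.

Put $\theta_t=1$ if $\varepsilon_t\le b_t$, and $\theta_t=b_t/\varepsilon_t$ otherwise. Then
$$\mu_t\ge b_t\ \ (t\in[T]),\qquad\mu_t\ge\frac{\lambda\theta_t}{16}\ \ (t\in U_{\rm sc}),\qquad\gamma_t\ge\frac{\alpha\theta_t}{32}\ \ (t\in U_{\rm ec}).\tag6$$
The first inequality holds because $B_t\ge0$, $\|u-x_t\|\le1$ and $b_t\le1$. The other two are trivial if $\theta_t=0$. Otherwise they follow from $B_t\ge\theta_tB_t/4$, Lemma 3.6 and $\theta_t\varepsilon_t\le b_t$.

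Define
$$S_t=1+\sum_{s\le t}b_s,\qquad S=S_T,\qquad P=\{t:S_{t-1}\ge S/2\}.$$
By (6), $A_t\succeq S_t\mathrm{Id}+\sum_{s\le t}\gamma_sg_sg_s^\top$. The first of three lemmas reduces the analysis to the rounds in $P$.

**Lemma 6.1.** $R_T\le\frac32S\le3+3\sum_{t\in P}b_t$.

*Proof.* Projection is nonexpansive in the norm $\|\cdot\|_{A_t}$, and $g_t^\top A_t^{-1}g_t\le b_t$. Hence, for $u\in\mathcal X$,
$$2\langle g_t,x_t-u\rangle\le\|x_t-u\|_{A_t}^2-\|x_{t+1}-u\|_{A_t}^2+b_t.$$
Adding the two inequalities in (5) gives $2B_t(u)\ge\|x_t-u\|_{A_t}^2-\|x_t-u\|_{A_{t-1}}^2-2b_t$. Subtracting, we obtain
$$2(f_t(x_t)-f_t(u))\le\|x_t-u\|_{A_{t-1}}^2-\|x_{t+1}-u\|_{A_t}^2+3b_t.$$
Summation proves $2R_T\le3S$.

The rounds outside $P$ form an initial segment $\{1,\dots,\tau\}$, possibly with $\tau=0$. Since $b_t\le1$, we have $S_\tau\le S/2+1$. Thus $\sum_{t\in P}b_t\ge S/2-1$. ∎

We will use two elementary estimates. If $b_t\le4^{1-j}/S$ for all $t$ in a set $I$, then
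$$\sum_{t\in I}b_t\le\Big(S\sum_{t\in I}b_t\Big)^{1/2}\le2^{1-j}\sqrt{|I|}.\tag7$$
Also, splitting the following sum where its two arguments cross gives
$$\sum_{j\ge0}\min\{\kappa,2^{-j}\sqrt T\}=O(L_\kappa).\tag8$$

**Lemma 6.2.** $\sum_{t\in P\cap U_{\rm sc}}b_t\le O(L_{\kappa_{\rm sc}})+32\Lambda(v_{\rm sc})$.

*Proof.* Write $\kappa=1/\lambda$ and $m_t=1+\sum_{s\le t}\mu_s$. Then $m_t\ge S_t$, $m_t\le2m_{t-1}$, and $b_t\le1/m_{t-1}\le2/m_t$.

First consider the rounds of $P\cap U_{\rm sc}$ with $\theta_t=1$. For $j\ge0$, let $I_j$ contain those with $4^jS/2\le m_{t-1}<4^{j+1}S/2$. On $I_j$ we have $b_t\le2\cdot4^{-j}/S$. We also have $\sum_{t\in I_j}\mu_t\le4^{j+1}S$, so $\sum_{t\in I_j}\mu_tb_t\le8$. Since $\mu_t\ge1/(16\kappa)$ in these rounds, this and (7) give
$$\sum_{t\in I_j}b_t\le\min\{128\kappa,\,2^{1-j}\sqrt T\}.$$
By (8), these rounds contribute $O(L_\kappa)$.

In the rounds with $\theta_t<1$, we have $v_t>0$, and (6) gives $\mu_t\ge b_t/(16v_t^2)$. Let $Q'_j$ contain those with $2^{-j-1}<v_t\le2^{-j}$, and put $z_t=\sum_{s\in Q'_j,\,s\le t}b_s$. Then $m_t\ge4^jz_t/16$. For $t\in Q'_j$, it follows that
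$$z_t^2-z_{t-1}^2\le2z_tb_t\le4z_t/m_t\le64\cdot4^{-j}.$$
Hence $z_T\le8\cdot2^{-j}\sqrt{|Q'_j|}$. Summing over $j$ and applying Proposition 3.5(a) gives at most $32\Lambda(v_{\rm sc})$. ∎

In the exp-concave case, different directions can be at different scales at the same time. We therefore group the rounds by the size of $b_t$ instead of by time.

**Lemma 6.3.** $\sum_{t\in P\cap U_{\rm ec}}b_t\le O(L_{\kappa_{\rm ec}})+17\Gamma(v_{\rm ec})$.

*Proof.* Write $\kappa=d/\alpha$ and $P'=\{t\in P\cap U_{\rm ec}:b_t>0\}$. For $t\in P'$, set
$$w_t=\frac{\alpha\theta_t}{32}\le\gamma_t,\qquad h_t=\frac{w_tb_t}d=\frac{\theta_tb_t}{32\kappa}.$$
Note that $dh_t\le1$. We claim that every nonempty $Q\subset P'$ satisfies
$$\min_{t\in Q}b_t\le\frac4Se^{-Y/4},\qquad\text{where }Y=\sum_{t\in Q}h_t.\tag9$$

Let $\beta=\min_{t\in Q}b_t$. If $Y=0$, the claim follows from $b_t\le2/S$ on $P$. Otherwise, let
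$$M_t=\frac S2\mathrm{Id}+\sum_{s\in Q,\,s\le t}w_sg_sg_s^\top.$$
For $t\in Q$ we have $M_{t-1}\preceq A_{t-1}$, and therefore
$$\frac{\det M_t}{\det M_{t-1}}=1+w_tg_t^\top M_{t-1}^{-1}g_t\ge1+dh_t\ge e^{dh_t/2}.$$
On the other hand, $\sum_{t\in Q}w_t\le dY/\beta$. Applying the AM–GM inequality to the eigenvalues of $M_T$ gives
$$e^{Y/2}\le\Big(\frac{\det M_T}{\det M_0}\Big)^{1/d}\le\frac{\operatorname{tr}M_T}{dS/2}\le1+\frac{2Y}{S\beta}.$$
Since $e^{Y/2}-1\ge(Y/2)e^{Y/4}$, this proves (9).

Now list $P'$ in nonincreasing order of $b_t$. Let $Y(t)$ be the sum of $h_s$ over the prefix of the list that ends with $t$, and define
$$I_j=\{t\in P':6j\le Y(t)<6(j+1)\}.$$
Then $\sum_{t\in I_j}h_t\le7$. Applying (9) to each prefix and using $e^{3/2}>4$, we get $b_t\le4^{1-j}/S$ on $I_j$. Thus (7) applies to every subset of $I_j$. We split $I_j$ into three parts.

1. *Rounds with $\theta_t=1$.* Here $b_t=32\kappa h_t$. Together with (7), this bounds their contribution by $\min\{224\kappa,\,2^{1-j}\sqrt T\}$.
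2. *Rounds with $\theta_t<1$ and $v_t<2^{-j}$.* Here $v_t^2=\kappa\varepsilon_t$ and $\theta_t=b_t/\varepsilon_t$, so $b_t=v_t\sqrt{32h_t}$. By Cauchy–Schwarz, their contribution is at most $15(\sum v_t^2)^{1/2}$, with the sum taken over this part.
3. *Rounds with $\theta_t<1$ and $v_t\ge2^{-j}$.* By (7), their contribution is at most $2(\sum4^{-j})^{1/2}$, with the sum taken over this part.

The last two parts together contribute at most $17(\sum_{t\in I_j}\min\{v_t^2,4^{-j}\})^{1/2}$. Summing over $j$ and using (3) and (8) proves the lemma. ∎

**Theorem 6.4.** Simultaneously for all admissible $\lambda$ and $\alpha$, and all partitions $[T]=U_{\rm sc}\cup U_{\rm ec}$, Algorithm 1 satisfies
$$R_T=O\big(L_{\kappa_{\rm sc}}+GD\Lambda(v_{\rm sc})+L_{\kappa_{\rm ec}}+GD\Gamma(v_{\rm ec})\big).$$
If one part of the partition is empty, its two terms may be omitted.

*Proof.* Insert Lemmas 6.2 and 6.3 into Lemma 6.1. The additive constant is absorbed because $L_\kappa\ge\log2$. ∎

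Both functionals are invariant under permutations. Taking one part empty and comparing with Theorem 4.2 gives the main result.

**Corollary 6.5.** On the Euclidean ball of diameter $D$, for every $d$, $T$ and profile $\varepsilon$, the minimax regret over $\varepsilon$-contaminated sequences is
$$\Theta\big(L_\kappa+GD\Lambda(v)\big)\quad\text{for }\mathcal F_{\rm sc},\qquad\Theta\big(L_\kappa+GD\Gamma(v)\big)\quad\text{for }\mathcal F_{\rm ec}.$$
Algorithm 1 attains these bounds on every domain of diameter at most $D$. By Proposition 3.5, it also attains all the lower bounds of Corollary 4.3.

**Remark 6.6.** Step 2 of Algorithm 1 involves a global optimization, and we do not claim that it is efficient in general. However, the analysis uses only (5), (6) and $\mu_t,\gamma_t\in[0,1]$. Suppose that the class, including its parameter, and a bound $\varepsilon_t$ are revealed after each round. Then one may take the smallest nonnegative $\mu_t$ and $\gamma_t$ allowed by (6). This version has the same guarantee for the revealed data, and it needs one subgradient, one matrix inversion and one projection per round. Such bounds $\varepsilon_t$ are explicit in Examples 3.3 and 3.4.

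**Remark 6.7.** Theorem 6.4 can be polynomially better than both the counting bound and the universal bound. Let $G=D=\alpha=1$, $d\ge2$ and $T=d^6$. Let $d^4$ entries of the profile equal 1 and the rest equal $d^{-3}$. Counting contaminated rounds gives $O(d^3)$, and Theorem 5.2 gives $O(d^{5/2}\sqrt{\log d})$. Since $\Gamma$ is subadditive over disjoint sets of rounds, Proposition 3.5 shows that the minimax regret is $\Theta(d^2\sqrt{\log d})$.

## 7 Conclusion

We determined the minimax regret of OCO in terms of the uniform distances of the losses from the strongly convex or exp-concave class. The formulas contain the $\sqrt k$ law of contaminated OCO as one extreme. They also show when contamination must cost a power of the dimension and when it must cost a logarithm of the horizon.

Our characterization concerns the worst ordering of a profile, and the minimax regret for a prescribed ordering can be smaller. We have also not determined the sharp rate for $\alpha\gg1/(GD)$. Both are natural directions for further work.

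## References

- J. Abernethy, P. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
- K. Asgari. Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190, 2026.
- P. Bartlett, E. Hazan, and A. Rakhlin. Adaptive online gradient descent. NeurIPS, 2007.
- M. Charikar, C. Pabbaraju, and A. Tewari. From non-convex to strongly convex: Curvature-adaptive FTPL for online optimization. arXiv:2606.02948, 2026.
- Z. Cheng, K. Hatano, and E. Takimoto. Adversarial bandit optimization with globally bounded perturbations to convex losses. arXiv:2606.19891, 2026.
- S. de Rooij, T. van Erven, P. Grünwald, and W. Koolen. Follow the leader if you can, hedge if you must. JMLR, 2014.
- O. Devolder, F. Glineur, and Y. Nesterov. First-order methods with inexact oracle: The strongly convex case. CORE Discussion Paper, 2013.
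- E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
- E. Hazan and S. Kale. Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization. JMLR, 2014.
- J. He, D. Zhou, T. Zhang, and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.
- S. Ito. On optimal robustness to adversarial corruption in online decision problems. NeurIPS, 2021.
- T. Kamijima and S. Ito. Contaminated online convex optimization. TMLR, 2024. arXiv:2404.18093.
- T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.
- T. van Erven, P. Grünwald, N. Mehta, M. Reid, and R. Williamson. Fast rates in statistical and online learning. JMLR, 2015.
- T. van Erven and W. Koolen. MetaGrad: Multiple learning rates in online learning. NeurIPS, 2016.
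- G. Wang, S. Lu, and L. Zhang. Adaptivity and optimality: A universal algorithm for online convex optimization. UAI, PMLR 115, 2020.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Missing Proofs

### A.1 Proof of Proposition 3.5

Write $N(r)=|\{t:v_t>r\}|$.

(a) Integrating $\sqrt{N(r)}\le\sum_j\sqrt{|Q_j|}\,\mathbf 1\{r<2^{-j}\}$ gives the first inequality. The bound by $4\Lambda$ follows because $N(r)\ge|Q_j|$ on the disjoint intervals $(2^{-j-2},2^{-j-1})$. The bound by $2\Gamma$ follows by taking $I_j=Q_j$ in (3).

(b) Here $\Lambda(v)=\sqrt k$. Taking $I_0=[T]$ gives $\Gamma(v)\ge\sqrt k$, and the $j$th term of (3) is always at most $2^{-j}\sqrt k$.

(c) For the upper bound, it suffices by (a) to treat $\Gamma$. If $p<1$, use $\min\{v_t^2,4^{-j}\}\le v_t^{2p}4^{-j(1-p)}$ and Cauchy–Schwarz to get
$$\Gamma(v)\le\Big(K\sum_{j\ge0}4^{-j(1-p)}\Big)^{1/2}\le\sqrt{\frac{4K}{3(1-p)}}.$$
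For every $p\le1$ we also have $\sum_tv_t^2\le K$. Let $J=\lceil\log_4(T/K)\rceil$. Bound the first $J$ terms of (3) by Cauchy–Schwarz and each remaining term by $2^{-j}\sqrt T$. This gives
$$\Gamma(v)\le\sqrt{JK}+2^{1-J}\sqrt T=O\big(\sqrt{K\log(eT/K)}\big).\tag{10}$$
Inequality (10) needs only $\sum_tv_t^2\le K$ and $0<K\le T$.

For the lower bound, it suffices by (a) to treat $\Lambda$. Let $J=\lceil M/2\rceil$. If $K<4J$, then $\sqrt{KM}=O(\log(eT))$ and there is nothing to prove. Otherwise, let $m=\lfloor K/(4J)\rfloor\ge K/(8J)$. For each $0\le j<J$, give $4^jm$ entries the value $2^{-j}$, and set the remaining entries to zero.

This uses at most $(K/3)4^{J-1}\le(K/3)e^M\le T$ entries. Since $(J-1)(1-p)\le1$, we have
$$\sum_tv_t^{2p}=m\sum_{j<J}4^{j(1-p)}\le4mJ\le K.$$
Finally, $N(r)\ge4^jm$ on $(2^{-j-1},2^{-j})$, so $\Lambda(v)\ge J\sqrt m/2\ge\sqrt{KM}/8$.

(d) The value of $\Lambda$ is immediate. The upper bound on $\Gamma$ is (10) with $K=r^2T$. For the lower bound, let $J=1+\lfloor\log_2(1/r)\rfloor$. If $T\ge J$, choose $I_0,\dots,I_{J-1}$ of size at least $T/(2J)$ each, which gives $\Gamma(v)\ge r\sqrt{TJ/2}$. If $T<J$, then $r\sqrt{TJ}\le rJ=O(1)$. ∎

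### A.2 Proof of Lemma 3.6

Let $m=(x+u)/2$, $z=\langle g,u-x\rangle$ and $B=B(u)$. Convexity gives $f(m)\ge f(x)+z/2$, and hence
$$B\ge f(x)+f(u)-2f(m).\tag{11}$$
Let $\phi$ belong to the class in question, and put $\eta=\sup_{\mathcal X}|f-\phi|$. It suffices to prove the inequalities with $\eta$ in place of the distance.

If $\phi\in\mathcal F_{\rm sc}$, then $\phi(x)+\phi(u)-2\phi(m)\ge\lambda\|u-x\|^2/4$. With (11), this proves the first inequality.

If $\phi\in\mathcal F_{\rm ec}$, concavity of $e^{-\alpha\phi}$ gives
$$e^{-\alpha f(m)}\ge\tfrac12e^{-2\alpha\eta}\big(e^{-\alpha f(x)}+e^{-\alpha f(u)}\big).$$
Put $\Delta=f(u)-f(x)$, so that $|\alpha\Delta|\le1$. Take logarithms and use (11), together with $\log\cosh s\ge2s^2/5$ for $|s|\le1/2$. This yields
$$B+4\eta\ge\frac2\alpha\log\cosh\frac{\alpha\Delta}2\ge\frac{\alpha\Delta^2}5.$$
Since $B=\Delta-z\ge0$ and $|\Delta|,|z|\le1$, we have $z^2=\Delta^2-B(\Delta+z)\le\Delta^2+2B$. Therefore $\alpha z^2\le7B+20\eta$, which implies $B\ge\alpha z^2/8-4\eta$. ∎
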